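\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{remark}{\par\noindent{\bf Remark.} }{\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cs}{\widehat{C}(\mathcal{N},f,r)}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Source-Secure Network Computation of the Sum:\\ The Capacity Within a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the zero-error computation of a sum over a finite field in a directed acyclic network with $s$ sources, one sink and unit-capacity edges. Only the sources generate keys, and a wiretapper who reads any $r$ edges must learn nothing about the source messages. The upper bounds of Xu, Ge and Liu and of Guang, Bai and Yeung can exceed the capacity by an arbitrarily large factor, even for two sources. We give a stronger combinatorial upper bound $\Theta$, valid for all codes, and prove that linear codes achieve rate $\Theta/(1+\sqrt{\log_2 s})^2$ for every such network, every finite field and every $r$. For linear codes in characteristic two, this factor is optimal up to a constant. We also show that $\Theta$ is exactly the capacity under a connectivity condition. The condition holds for all networks with two sources, all three-layer networks, and all networks in which no relay has a smaller minimum cut to the sink than the weakest source.
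\end{abstract}

\section{Introduction}
We consider a directed acyclic network whose sink wants the sum of the messages of $s$ independent sources. A wiretapper chooses at most $r$ edges and reads everything they carry. The sources may use private random keys, and the view of the wiretapper has to be independent of the messages. The secure computing capacity $\Cs$ is the best rate at which the sum can be delivered under this condition.

Without the wiretapper, the capacity is a minimum cut. With the wiretapper, the key of one source can protect the message of another, and keys can cancel inside the network. A single cut does not record these effects. Our aim is a bound made of cuts whose distance from the capacity is controlled on every network.

\subsection{Related Works}
Cut-set bounds for network function computation were developed in \cite{AFKZ}. For the sum, the non-secure capacity is the smallest minimum cut $C_{min}$ between a source and the sink \cite{AFKZ,RD}. Secure network coding is due to Cai and Yeung \cite{CY}.

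Guang, Bai and Yeung \cite{GBY21} introduced the problem considered here. They proved the lower bound $C_{min}-r$ and a first upper bound. Xu, Ge and Liu \cite{XGL} improved the upper bound by adding to a cut an auxiliary edge set which blocks the keys of the other sources, and they showed that their bound is tight on multi-edge trees. Their theorem is our starting point. A different improvement was given in \cite{GBY}. More recently, Xu, Chen and Ge \cite{XCG} developed both kinds of argument for vector linear target and security functions, and Zhou and Fu \cite{ZF} extended the bound of \cite{GBY} to general functions. The weaker requirement that only the sum be hidden is studied in \cite{XGL,BGY}, and we do not treat it. To our knowledge, none of these works determines the capacity of general networks within a factor depending only on $s$, or determines it for all networks with two sources.

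\subsection{Contributions and Organization}
We define a quantity $\Theta$ in terms of families of edge cuts. Our main result is that, for every network of the above type, every finite field and every $r$,
\begin{equation}\label{main}
 \frac{\Theta}{(1+\sqrt{\log_2 s})^2}\;\leq\;\Cs\;\leq\;\Theta .
\end{equation}
The upper bound holds for nonlinear codes and implies the bounds of \cite{XGL,GBY} as stated in Section~\ref{s2}. The lower bound is achieved by linear codes. The factor in (\ref{main}) is $(1+o(1))\log_2 s$ and does not depend on the topology, the field or the security level. In characteristic two, we give networks on which every linear code is below $\Theta$ by a factor of at least $\frac14\log_2 s$.

Our second result is that $\Cs=\Theta$ under a connectivity condition. This extends the tightness result of \cite{XGL} from multi-edge trees to a class which also contains all two-source networks and all three-layer networks.

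The main step in the proof of (\ref{main}) is a rounding argument. If no linear code has a given rate, the theory of non-commutative rank supplies an obstruction made of subspaces. Using the entropy of a random coset as a potential, we convert these subspaces into ordinary cuts at a logarithmic loss (Lemma~\ref{round}).

Section~\ref{s2} gives the model and the earlier bounds. Section~\ref{s3} proves the upper bound. Section~\ref{s4} proves the lower bound and its sharpness for linear codes. Section~\ref{s5} contains the exact results, and Section~\ref{s6} concludes.

\section{Model and Preliminaries}\label{s2}
\subsection{Model and Secure Condition}
Let $\N=(V,E)$ be a finite directed acyclic graph. Parallel edges are allowed, and we write $e=(u,v)$ when $tail(e)=u$ and $head(e)=v$. The set of edges entering $v$ is $In(v)$. The nodes without incoming edges are the sources $S=\{\sigma_1,\ldots,\sigma_s\}$, and we often identify $\sigma_i$ with $i$. Every node has a path to the sink $\rho\notin S$. For $U\subseteq V$, let $\partial U$ be the set of edges from $U$ to $V\setminus U$. If $\rho\notin U$, then $mincut(U,\rho)$ is the least number of edges meeting all paths from $U$ to $\rho$. We put $C_{min}=\min_i mincut(\sigma_i,\rho)$ and $x^+=\max\{x,0\}$.

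The target function is $f(x_1,\ldots,x_s)=x_1+\cdots+x_s$ over $\F_q$. In an $(l,n)$ code, source $\sigma_i$ holds $\bX_i=(\bM_i,\mathbf K_i)$. The message $\bM_i$ is uniform on $\F_q^l$, the key $\mathbf K_i$ is uniform on a finite set, and all messages and keys are independent. An edge $e$ carries $\bY_e\in\F_q^n$. This is a function of $\bX_i$ if $tail(e)=\sigma_i$, and a function of $\bY_{In(tail(e))}$ otherwise. A set used as a subscript denotes the corresponding tuple. The code is \emph{secure} at level $r$ if $\sum_i\bM_i$ is a function of $\bY_{In(\rho)}$ and
\begin{equation}\label{secure}
 \bI(\bM_S;\bY_W)=0\qquad\text{for all } W\subseteq E \text{ with } |W|\leq r.
\end{equation}
The capacity $\Cs$ is the supremum of $l/n$ over secure codes, and it is $0$ if there are none. A code is \emph{linear} if the keys are uniform vectors over $\F_q$ and all encoding and decoding functions are $\F_q$-linear.

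Let $I\subseteq S$ and $C,P\subseteq E$. We say that $C$ \emph{separates $I$ from $P$} if every path which starts in $I$ and ends with an edge of $P$ contains an edge of $C$, possibly its last edge. Separating $I$ from $\rho$ means separating it from $In(\rho)$. Induction along a topological order gives the usual fact
\begin{equation}\label{sep}
 C \text{ separates } I \text{ from } P\quad\Longrightarrow\quad \bY_P \text{ is a function of } (\bY_C,\bX_{S\setminus I}).
\end{equation}

\subsection{Existing Bounds}
For $C\subseteq E$, let $I_C$ be the set of sources which $C$ separates from $\rho$, let $D_C$ be the set of sources with a path to an edge of $C$, and let $J_C=D_C\setminus I_C$. The set $C$ is a \emph{cut} if $I_C\neq\emptyset$. Guang, Bai and Yeung \cite{GBY} proved
\begin{equation}\label{gby}
 C_{min}-r\leq\Cs\leq\min\{|C|-|W|:\ C\text{ a cut},\ W\subseteq C,\ |W|\leq r,\ D_W\subseteq I_C\}.
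\end{equation}
The main theorem of \cite{XGL} is
\begin{equation}\label{xgl}
 \Cs\leq\min\{C_{min},(A_{min}-r)^+\}.
\end{equation}
Here $A_{min}$ is the least size of $C\cup\widehat B$, where $C$ is a cut, $\widehat B$ separates $J_C$ from $C$, and no source in $I_C$ has a path to $\widehat B$.

The last proviso is not written out in \cite{XGL}, but it cannot be omitted. Take a path $u\to v\to\rho$, and add three parallel edges for each of the pairs $(\sigma_1,u)$, $(\sigma_2,u)$, $(\sigma_2,\rho)$. Send additive shares of $\bM_1$, of a key $\mathbf K$ and of $\bM_2-\mathbf K$ on these triples, and send $\bM_1+\mathbf K$ on the path. This code has rate $1$ and is secure for $r=2$, whereas $C=\{(v,\rho)\}$ and $\widehat B=\{(u,v)\}$ would give the bound $0$. We therefore always read (\ref{xgl}) with the proviso.

\section{An Improved Upper Bound}\label{s3}
We start with a network on which both (\ref{gby}) and (\ref{xgl}) are far from the capacity.

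\begin{example}\label{e1}
Take two sources, two relays $u,v$, and $r=m\geq1$. Each of the pairs $(\sigma_1,u)$, $(\sigma_1,v)$, $(\sigma_2,u)$, $(\sigma_2,\rho)$ is joined by a bundle of $2m+1$ parallel edges. There are also single edges $(\sigma_2,v)$ and $(u,\rho)$, and $m$ edges from $v$ to $\rho$. Then $C_{min}=m+1$.

An edge set containing a whole bundle has size at least $r+m+1$. A cut $C$ containing no whole bundle has $I_C=\{\sigma_1\}$ and contains the $m+1$ edges leaving $u$ and $v$. These edges are reachable from $\sigma_2$, so none of them can be put into $W$ in (\ref{gby}). Moreover, $\widehat B$ must then contain the bundle $(\sigma_2,u)$. Hence both upper bounds equal $m+1$.

However, a wiretapper can read all edges from $v$ to $\rho$. Only one symbol from $\sigma_2$ can mask them, and only one symbol from $\sigma_1$ can avoid them. We will see in Example~\ref{e2} that the capacity is at most $2$.
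\end{example}

The example suggests giving each group of sources its own cut. A \emph{splitting} is a tuple $(I_0,\ldots,I_k;C_0,\ldots,C_k;P)$ with $k\geq1$. The sets $I_j$ partition $S$, only $I_0$ may be empty, and the edge sets $C_j$ and $P$ satisfy the following conditions:
\begin{enumerate}
 \item $C_j$ separates $I_j$ from $P$ for $0\leq j\leq k$;
 \item $C_j$ separates $I_j$ from $\rho$ for $1\leq j\leq k$;
 \item $P\subseteq C_0\cup\cdots\cup C_k$.
\end{enumerate}
We call $I_1,\ldots,I_k$ the \emph{active parts} of the splitting, and $w=\sum_{j=0}^k|C_j|-|P|\geq0$ its \emph{weight}.

Several splittings may share one wiretapper. A \emph{system} consists of $m\geq1$ splittings and an edge set $B$ which separates $S$ from the set $P$ of each of them. Let $w_1,\ldots,w_m$ be their weights. The \emph{rank} $\kappa$ of the system is the rank over $\F_q$ of the indicator vectors of all its active parts. Define
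\begin{equation}\label{theta}
 \Theta=\min_{\text{systems}}\frac{(|B|-r)^++w_1+\cdots+w_m}{\kappa},
 \qquad
 \Theta_1=\min_{\text{splittings with }|P|\leq r}\frac{w}{k}.
\end{equation}
Taking $m=1$ and $B=P$ shows that $\Theta\leq\Theta_1$.

\begin{theorem}\label{th1}
Let $\N$ be a network and $f$ the sum over $\F_q$. For every security level $r$, we have $\Cs\leq\Theta$.
\end{theorem}
\begin{pf}
Fix a secure $(l,n)$ code, take logarithms to base $q$, and write $\Sigma_I=\sum_{i\in I}\bM_i$. We first show that every splitting satisfies
\begin{equation}\label{split}
 \bH(\Sigma_{I_1},\ldots,\Sigma_{I_k}\mid\bY_P)\leq nw.
\end{equation}
The argument treats $\bY_P$ as a public discussion, in the manner of converse proofs for secret key agreement \cite{CN}.

Put $\mathbf T=(\bY_P,\Sigma_{I_1},\ldots,\Sigma_{I_k})$. This is a function of the independent variables $\bX_{I_0},\ldots,\bX_{I_k}$, so
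\[
 \bH(\mathbf T)=\sum_{j=0}^k\bI(\mathbf T;\bX_{I_j}\mid\bX_{I_0},\ldots,\bX_{I_{j-1}})
 \leq\sum_{j=0}^k\bI(\mathbf T;\bX_{I_j}\mid\bX_{S\setminus I_j})
 =\sum_{j=0}^k\bH(\mathbf T\mid\bX_{S\setminus I_j}).
\]
The pair $(\bY_{C_j},\bX_{S\setminus I_j})$ determines $\bY_P$ by (\ref{sep}), and it determines $\Sigma_{I_{j'}}$ for $j'\neq j$. If $j\geq1$, it also determines $\bY_{In(\rho)}$, hence $\Sigma_S$, and hence $\Sigma_{I_j}$. Thus it determines $\mathbf T$ for every $j$, and
\begin{equation}\label{p1}
 \bH(\Sigma_{I_1},\ldots,\Sigma_{I_k}\mid\bY_P)\leq\sum_{j=0}^k\bH(\bY_{C_j}\mid\bX_{S\setminus I_j})-\bH(\bY_P).
\end{equation}
Order the edges topologically, and let $C^{<e}$ denote the edges of a set $C$ which precede $e$. Put $a_e=\bH(\bY_e\mid\bY_{P^{<e}})\leq n$. Since $C_j^{<e}$ separates $I_j$ from $P^{<e}$, the chain rule and (\ref{sep}) give
\[
 \bH(\bY_{C_j}\mid\bX_{S\setminus I_j})\leq\sum_{e\in C_j}a_e,\qquad \bH(\bY_P)=\sum_{e\in P}a_e.
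\]
Each edge of $P$ lies in some $C_j$. After cancellation in (\ref{p1}), exactly $w$ terms $a_e$ remain. This proves (\ref{split}).

Now take a system, and let $\boldsymbol\Sigma$ be the list of the sums $\Sigma_I$ over all its active parts. Applying (\ref{secure}) to $\min\{r,|B|\}$ edges of $B$ gives $\bI(\boldsymbol\Sigma;\bY_B)\leq n(|B|-r)^+$. By (\ref{sep}), $\bY_B$ determines $\bY_P$ for each splitting of the system. Therefore
\[
 \kappa l=\bH(\boldsymbol\Sigma)=\bI(\boldsymbol\Sigma;\bY_B)+\bH(\boldsymbol\Sigma\mid\bY_B)\leq n(|B|-r)^++n(w_1+\cdots+w_m),
\]
as required.
\end{pf}

\begin{remark}
Theorem~\ref{th1} implies the earlier upper bounds. For a pair $(C,W)$ in (\ref{gby}), the splitting $(S\setminus I_C,I_C;\emptyset,C;W)$ has weight $|C|-|W|$. In particular, $\Theta_1\leq C_{min}$. For a pair $(C,\widehat B)$ in (\ref{xgl}), the splitting $(S\setminus I_C,I_C;\widehat B,C\setminus\widehat B;C\cup\widehat B)$ has weight $0$, and we take $B=C\cup\widehat B$.
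\end{remark}

\begin{example}\label{e2}
In Example~\ref{e1}, let $P$ consist of the $m$ edges from $v$ to $\rho$. Take $I_0=\{\sigma_2\}$, $I_1=\{\sigma_1\}$, $C_0=\{(\sigma_2,v)\}$ and $C_1=P\cup\{(u,\rho)\}$. This splitting has weight $2$, so $\Cs\leq2$. Hence the upper bounds (\ref{gby}) and (\ref{xgl}) are not within any function of $s$ times the capacity.
\end{example}

\section{Lower Bound}\label{s4}
In this section we prove that the loss seen in Example~\ref{e2} cannot occur for $\Theta$.

\begin{theorem}\label{th2}
Let $\N$ be a network with $s$ sources and $f$ the sum over $\F_q$. For every security level $r$,
\[
 \Cs\geq\frac{\Theta}{(1+\sqrt{\log_2 s})^2}.
\]
If $\Theta>0$, some secure linear code has at least this rate.
\end{theorem}

\subsection{A Sufficient Condition for Linear Codes}
Let $\F$ be the algebraic closure of $\F_q$. Let $p_1,\ldots,p_s$ be the unit vectors of $\F^s$, and let $Z$ be the hyperplane of vectors with coordinate sum zero. For a family $L=(L_v)_{v\in V}$ of subspaces of $\F^s$, define its cost by
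\[
 c(L)=\sum_{e=(u,v)\in E}\big(\dim L_u-\dim(L_u\cap L_v)\big).
\]
For a subspace $N$, the families $L+N$ and $L\cap N$ are defined node by node, and we write $L^0=L\cap Z$. We call $L$ a \emph{labeling} if $p_i\in L_{\sigma_i}$ for all $i$. Put
\[
 k(L)=s-\dim L_\rho,\qquad z(L)=\max\{c(L^0),\,c(L)-r\},\qquad R_0=\min_{k(L)\geq1}\frac{z(L)}{k(L)},
\]
where the minimum is over labelings. A labeling attaining it is \emph{optimal}. Since $z(L)\geq0$, every labeling satisfies $z(L)\geq R_0k(L)$.

We have $\dim K=\dim(K+N)+\dim(K\cap N)-\dim N$ for every subspace $K$, and $(L_u\cap L_v)+N\subseteq(L_u+N)\cap(L_v+N)$. Hence $c(L+N)+c(L\cap N)\leq c(L)$. If $N\subseteq Z$, then $(L+N)^0=L^0+N$ and $L^0\cap N=L\cap N$. Applying the inequality to both $L$ and $L^0$ gives
\begin{equation}\label{quot}
 z(L+N)+c(L\cap N)\leq z(L)\qquad\text{for } N\subseteq Z.
\end{equation}

We use one result on non-commutative rank.

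\begin{lemma}[{\cite[Theorem 1.5]{IQS}}]\label{nc}
Let $A_1,\ldots,A_t:\mathcal X\to\mathcal Y$ be linear maps between finite-dimensional spaces over $\F$. Suppose that $\dim\sum_h A_h^*U\geq\dim U$ for every subspace $U\subseteq\mathcal Y^*$. Then there are $d\geq1$ and $d\times d$ matrices $G_h$ over $\F$ such that $\sum_hA_h\otimes G_h$ is surjective.
\end{lemma}

The cited theorem covers the case $\dim\mathcal X=\dim\mathcal Y$. In general, the hypothesis gives $\dim\mathcal Y\leq\dim\mathcal X$. We enlarge $\mathcal Y$ to a space $\mathcal Y\oplus\mathcal Y'$ of dimension $\dim\mathcal X$, and add a basis of the maps $\mathcal X\to\mathcal Y'$ to the list. This preserves the hypothesis and reduces the statement to the square case.

The next lemma applies this result to generic network codes in the sense of \cite{KM}. Replacing a wiretap set by an upstream minimum cut is a standard device, also used in \cite{GBY}.

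\begin{lemma}\label{code}
If $R_0>0$, there is a secure linear code of rate $R_0$.
\end{lemma}
\begin{pf}
Replacing every edge by $n$ parallel edges and $r$ by $nr$ multiplies $R_0$ by $n$. A secure code of rate $nR_0$ on the new network gives one of rate $R_0$ on $\N$. We may thus assume that $R_0$ is an integer.

Attach a set $O$ of $R_0$ output edges with tail $\rho$, and let $E'$ be the set of edges in $E\cup O$ whose tail is not a source. Each edge will carry a vector in $\F^d$. Source $\sigma_i$ chooses the tuple $x_i$ of vectors on its outgoing edges, and each $g\in E'$ carries
\[
 y_g=\sum_{e\in In(tail(g))}G_{ge}\,y_e,
\]
where the $G_{ge}$ are $d\times d$ matrices. Then $y_O=\sum_iT_ix_i$ for certain matrices $T_i$. Call $W\subseteq E$ \emph{linked} if its edges are the last edges of $|W|$ edge-disjoint paths starting in $S$. We claim that for every linked $W$ with $|W|\leq r$, some choice of $d$ and of the $G_{ge}$ makes the map
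\begin{equation}\label{onto}
 (x_1,\ldots,x_s)\mapsto(T_1x_1,\ldots,T_sx_s,y_W)
\end{equation}
surjective.

To prove the claim, put $\mathcal X_e=\langle p_i\rangle$ if $tail(e)=\sigma_i$, and $\mathcal X_e=\F^s$ otherwise. Put $\mathcal Y_g=\F^s$ for $g\in E'$. Let $\mathcal X=\bigoplus_{e\in E}\mathcal X_e$ and $\mathcal Y=\bigoplus_{g\in E'}\mathcal Y_g\oplus\F^W$. Consider the following maps $A_h$, each extended by zero on the other summands:
\begin{enumerate}
 \item[(a)] the inclusion $\mathcal X_e\to\mathcal Y_g$, whenever $head(e)=tail(g)$;
 \item[(b)] the identity $\mathcal X_g\to\mathcal Y_g$, for $g\in E\cap E'$;
 \item[(c)] the coordinate sum, from $\mathcal X_e$ to the $e$-th coordinate of $\F^W$, for $e\in W$.
\end{enumerate}
Suppose that $U\subseteq\mathcal Y^*$ violates the hypothesis of Lemma~\ref{nc}. Let $U_g$ be its projection to $\mathcal Y_g^*$, and put $U_e=0$ for $e\notin E'$. Let $W'\subseteq W$ be the set of coordinates of $\F^W$ on which its projection is nonzero. Then $\dim U\leq\sum_{g\in E'}\dim U_g+|W'|$.

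Put $L_{\sigma_i}=\langle p_i\rangle$. For every other node $v$, let $L_v$ be the annihilator of $\sum_{tail(g)=v}U_g$. In particular, $\dim U_g\leq k(L)$ for $g\in O$. For $e=(u,v)\in E$, put $L_e=L_u\cap L_v\cap Z$ if $e\in W'$, and $L_e=L_u\cap L_v$ otherwise.

The space $\sum_hA_h^*U$ is a direct sum of subspaces of the $\mathcal X_e^*$. Restricting its $e$-th summand to $L_u$ kills $U_e$, and the image has dimension $\dim L_u-\dim L_e$. So this summand has dimension at least $\dim U_e+\dim L_u-\dim L_e$. The assumption on $U$ now gives
\begin{equation}\label{shrunk}
 \sum_{e=(u,v)\in E}(\dim L_u-\dim L_e)<|W'|+R_0k(L).
\end{equation}
The left side is at least $c(L)$. It also equals $c(L^0)$ plus the number of edges with $L_u\not\subseteq Z$ and $L_e\subseteq Z$. Every path from a source to an edge of $W'$ contains such an edge, namely its first edge with $L_e\subseteq Z$. As $W'$ is linked, the left side is at least $c(L^0)+|W'|$. Since $|W'|\leq r$, we obtain $z(L)<R_0k(L)$, a contradiction.

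Lemma~\ref{nc} therefore gives a surjective map $\sum_hA_h\otimes G_h$. Surjectivity is a Zariski-open condition, so we may take all $G_h$ invertible. After multiplying each block row by an invertible matrix, the matrices of type (b) are minus the identity and those of type (c) are the identity. Use the matrices of type (a) as the $G_{ge}$. The kernel of the block rows indexed by $E\cap E'$ consists of the tuples $(\sum_ip_i\otimes y_e^{(i)})_{e\in E}$, where $y^{(i)}$ is the response of the network to $x_i$ alone. The remaining block rows are surjective on this kernel, and there they compute (\ref{onto}). This proves the claim.

Block diagonal repetition lets us replace $d$ by any multiple, so one $d$ serves all linked sets of size at most $r$. Finitely many nonempty Zariski-open sets intersect, so one choice of the $G_{ge}$ also serves all of them. Its entries lie in a finite field $\F_{q^b}$, over which we now work.

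The case $W=\emptyset$ shows that every $T_i$ is surjective. Source $\sigma_i$ views its message as a vector in $\F_{q^b}^{R_0d}$. It forms $x_i$ by applying a right inverse of $T_i$ and adding a uniform key from $\ker T_i$. Then $y_O=\sum_i\bM_i$, and $(x_1,\ldots,x_s)$ is uniform. By (\ref{onto}), the pair $(\bM_S,y_W)$ is uniform, so (\ref{secure}) holds for linked $W$.

For an arbitrary $W$ with $|W|\leq r$, take a smallest set $W^*$ separating $S$ from $W$. It has size at most $r$, it is linked by Menger's theorem, and $y_{W^*}$ determines $y_W$. Thus we have a secure linear $(R_0db,db)$ code over $\F_q$.
\end{pf}

\subsection{From Subspaces to Cuts}
It remains to build a system from an optimal labeling. For a subspace $N\subseteq Z$, an \emph{$N$-class} is an equivalence class of sources under the relation $p_i-p_j\in N$. The next lemma finds a small $N$ whose classes have cheap cuts on average. Its proof uses the monotonicity of minimizers of a submodular function on a lattice, an argument due to Topkis \cite{Top}.

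\begin{lemma}\label{round}
Let $L$ be a labeling with $L^0_\rho\subseteq L^0_v$ for all $v$, and let $\theta>0$. There are a subspace $N$ with $L_\rho^0\subseteq N\subseteq Z$ and a set $T_I\subseteq V\setminus\{\rho\}$ for every $N$-class $I$, such that:
\begin{enumerate}
 \item $\dim N-\dim L^0_\rho\leq c(L^0)\log_2 s/\theta$;
 \item $v\in T_I$ whenever $p_i,p_j\in L_v$ for some $i\in I$ and $j\notin I$;
 \item the average of $|\partial T_I|$ over the $N$-classes is at most $\theta$.
\end{enumerate}
\end{lemma}
\begin{pf}
For a nonempty set $A\subseteq S$ and a subspace $M\subseteq Z$, let $h_A(M)$ be the entropy, in bits, of the random coset $p_\xi+M$, where $\xi$ is uniform on $A$. Then $0\leq h_A\leq\log_2s$, and $h_A$ is nonincreasing in $M$. The coset modulo $M\cap M'$ is equivalent to the pair of cosets modulo $M$ and $M'$, and each member of this pair determines the coset modulo $M+M'$. Hence $h_A$ is submodular:
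\[
 h_A(M\cap M')+h_A(M+M')\leq h_A(M)+h_A(M').
\]
For a vector $\tau=(\tau_A)_A$ of nonnegative reals, put $|\tau|=\sum_A\tau_A$ and
\[
 F_\tau(M)=\dim M+\sum_A\tau_Ah_A(M),\qquad \phi_\tau(K)=\min_{K\subseteq M\subseteq Z}F_\tau(M).
\]
The function $F_\tau$ is submodular. Its value depends on $M$ only through $\dim M$ and the partition into $M$-classes. So $\phi_\tau(K)$ is the minimum of finitely many affine functions of $\tau$.

Let $K\subseteq K'$, and let $M,M'$ attain $\phi_\tau(K),\phi_\tau(K')$ respectively. Since $M\cap M'\supseteq K$, we have
\[
 F_\tau(M+M')\leq F_\tau(M')+F_\tau(M)-F_\tau(M\cap M')\leq F_\tau(M').
\]
Thus $M+M'$ also attains $\phi_\tau(K')$. It follows that each $K$ has a largest minimizer $\overline K$, and that $K\subseteq K'$ implies $\overline K\subseteq\overline{K'}$. The right derivative of $\phi_\tau(K)$ in $\tau_A$ is the least value of $h_A$ on a minimizer, which is $h_A(\overline K)$.

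Write $K_v=L_v^0$, and $K_e=K_u\cap K_v$ for $e=(u,v)$. Consider the potential
\[
 \Psi(\tau)=\theta|\tau|+\sum_{e=(u,v)\in E}\big(\phi_\tau(K_u)-\phi_\tau(K_e)\big).
\]
It is continuous, $\Psi(\tau)\geq\theta|\tau|$, and $\Psi(0)=c(L^0)$. It therefore has a minimum at some $\tau$ with $|\tau|\leq c(L^0)/\theta$. Fix this $\tau$ and put $N=\overline{K_\rho}$. Then
\[
 \dim N\leq F_\tau(N)\leq F_\tau(K_\rho)\leq\dim K_\rho+|\tau|\log_2s,
\]
which is 1).

Let $\nu$ be the number of $N$-classes, and let $A$ contain one source from each. For $M\supseteq N$ and an $N$-class $I$, let $b_I(M)$ be the number of $N$-classes in the $M$-class containing $I$. Then
\[
 h_A(M)=\log_2\nu-\frac1\nu\sum_I\log_2b_I(M).
\]
All the spaces $\overline{K_v}$ and $\overline{K_e}$ contain $N$, by monotonicity. The right derivative of $\Psi$ in $\tau_A$ is nonnegative at the minimum, which means that
\begin{equation}\label{deriv}
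 \frac1\nu\sum_I\sum_{e=(u,v)\in E}\big(\log_2b_I(\overline{K_u})-\log_2b_I(\overline{K_e})\big)\leq\theta.
\end{equation}
Define $T_I=\{v:b_I(\overline{K_v})\geq2\}$. We have $\rho\notin T_I$ because $b_I(N)=1$. Property 2) holds because $p_i,p_j\in L_v$ implies $p_i-p_j\in K_v$. Every summand in (\ref{deriv}) is nonnegative. For $e=(u,v)\in\partial T_I$ the summand is at least $1$, because $b_I(\overline{K_u})\geq2$ and $b_I(\overline{K_e})\leq b_I(\overline{K_v})=1$. This proves 3).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th2}]
Fix $R>R_0$ and $t>\sqrt{\log_2s}$. By Lemma~\ref{code}, it suffices to show that $\Theta\leq(t+1)^2R$.

Let $L$ be optimal. By (\ref{quot}), we may add $L^0_\rho$ to all its labels. Write $k=k(L)$ and
\[
 B=\{(u,v)\in E:L_u\not\subseteq L_v\}.
\]
Since $|B|\leq c(L)$, both $(|B|-r)^+$ and $c(L^0)$ are at most $z(L)<kR$. Apply Lemma~\ref{round} with $\theta=t(t+1)R$. The cosets $p_i+N$ span $\F^s/N$, so the number $\nu$ of $N$-classes satisfies
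\begin{equation}\label{many}
 \nu\geq s-\dim N\geq s-\dim L_\rho^0-\frac{kt}{t+1}=\frac{k}{t+1}+\delta,
\end{equation}
where $\delta=0$ if $L_\rho\subseteq Z$, and $\delta=1$ otherwise.

For $I\subseteq S$, let $\Gamma(I)$ be the set of nodes reachable from $I$ without using $B$, including $I$ itself. Labels can only grow along edges outside $B$, so $v\in\Gamma(\{i\})$ implies $p_i\in L_v$. Hence every $N$-class $I$ satisfies
\begin{equation}\label{mixed}
 \Gamma(I)\cap\Gamma(S\setminus I)\subseteq T_I.
\end{equation}

We construct one splitting for each $N$-class $I$. If $\rho\notin\Gamma(I)$, put $I_1=I$. Otherwise put $I_1=S\setminus I$. In both cases $\rho\notin\Gamma(I_1)$, by (\ref{mixed}). The second case occurs for at most one class, again by (\ref{mixed}). It forces $\delta=1$, so that $\nu\geq2$ and $I_1\neq\emptyset$. Put $I_0=S\setminus I_1$ and
\[
 U_j=T_I\cup\Gamma(I_j),\qquad C_j=\partial U_j\qquad(j=0,1).
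\]
Then $U_0\cap U_1=T_I$ and $\rho\notin U_1$. Say that an edge is \emph{inside} $U_j$ if both its ends are in $U_j$. Let $P$ be the set of edges of $C_0\cup C_1$ which are inside neither $U_0$ nor $U_1$.

A path from $I_j$ which avoids $C_j$ stays inside $U_j$, so it contains no edge of $P$. If $j=1$, it does not reach $\rho$ either. Thus $(I_0,I_1;C_0,C_1;P)$ is a splitting. A path from $I_j$ which avoids $B$ also stays inside $U_j$, so $B$ separates $S$ from $P$.

We compute the weight $|C_0|+|C_1|-|P|$ edge by edge. An edge with tail outside $T_I$ lies in at most one $C_j$, and if it does, it lies in $P$. It contributes $0$. An edge inside $T_I$ also contributes $0$. An edge of $\partial T_I$ either lies in exactly one $C_j$ and not in $P$, or lies in all three sets. It contributes $1$. The weight is therefore $|\partial T_I|$.

If $\delta=0$, keep all $\nu$ splittings. If $\delta=1$, discard one of largest weight. By (\ref{many}), we are left with $m\geq k/(t+1)$ splittings, of average weight at most $\theta$. Their active parts are distinct classes, except possibly for one complement of a class. That complement is the only active part which meets the discarded class. So the indicator vectors are linearly independent, and together with $B$ we have a system of rank $m$. Consequently
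\[
 \Theta\leq\frac{(|B|-r)^+}{m}+\theta\leq(t+1)R+t(t+1)R=(t+1)^2R,
\]
which completes the proof.
\end{pf}

\subsection{The Logarithmic Factor for Linear Codes}
The following network is modeled on the two-query local decoding of the Hadamard code (see \cite{GKST}).

\begin{theorem}\label{th3}
Let $q$ be even and $s=2^a$ with $a\geq1$. There are a network with $s$ sources and a security level for which $\Theta\geq s/4$, while every secure linear code has rate at most $(s-1)/\log_2s$.
\end{theorem}
\begin{pf}
Index the sources by $x\in\F_2^a$. Take a relay $u_{xy}$ for each unordered pair of distinct indices, and a relay $v_d$ for each nonzero $d\in\F_2^a$. There are single edges $e_{xy}=(u_{xy},v_{x+y})$ and $g_d=(v_d,\rho)$. Let $r$ be the number of these single edges. Add bundles of $r+s^2$ parallel edges from $\sigma_x$ and from $\sigma_y$ to $u_{xy}$, and from $\sigma_0$ to $\rho$.

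Consider a secure linear $(l,n)$ code. The wiretapper may read all single edges. They all carry zero for the zero input. By (\ref{secure}), for any messages $(m_x)$ there are then keys for which they all carry zero. Fix such an input, and let $y^x$ be the response of the network to the input of $\sigma_x$ alone. For $x\neq0$, decoding gives $m_x=\sum_dG_d\,y^x_{g_d}$, with fixed $l\times n$ matrices $G_d$.

The responses to $\sigma_x$ and $\sigma_{x+d}$ cancel on $e_{x,x+d}$, which is the only edge into $v_d$ that these sources reach. In characteristic two, this gives $y^x_{g_d}=y^{x+d}_{g_d}$. Grouping $x$ with $x+d$, we get
\[
 \sum_x x\otimes m_x\in\sum_{d\neq0}d\otimes G_d\F_q^n.
\]
The left side ranges over all of $\F_q^a\otimes\F_q^l$. Hence $al\leq(s-1)n$.

Next, suppose that some system has value less than $s/4$ in (\ref{theta}). Its rank is at most $s$, so $|B|<r+s^2/4$ and each of its splittings has weight $w<s^2/4$. Fix one of these splittings, with $k$ active parts. A bundle edge in $P$ must lie in $B$, and at most $w$ edges of $\bigcup_jC_j$ lie outside $P$. So every bundle has an edge outside $\bigcup_jC_j$. In particular, $\sigma_0\in I_0$. Each active part $I_j$ is thus a nonempty proper subset of $\F_2^a$. Its stabilizer is a proper subgroup, so $I_j+d\neq I_j$ for at least $s/2$ vectors $d$.

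Let $w(e)$ be the number of sets $C_j$ containing $e$, minus one if $e\in P$. Then $w(e)\geq0$ and $w=\sum_ew(e)$. For each of the at least $ks/2$ pairs $(j,d)$ above, choose $x\in I_j$ such that $y=x+d$ lies in a part $I_{j'}$ with $j'\neq j$.

If $e_{xy}\in C_j\cup C_{j'}$, charge the pair to $e_{xy}$. This edge receives at most two charges. Also $w(e_{xy})\geq1$, since $e_{xy}\in P$ would force $e_{xy}\in C_j\cap C_{j'}$. Otherwise we have $g_d\in C_j$, and we charge the pair to $g_d$. This edge receives at most $w(g_d)+1$ charges. Also $w(g_d)\geq1$, since $g_d\in P$ would force $g_d\in C_{j'}$.

Thus each edge $e$ receives at most $2w(e)$ charges, and $w\geq ks/4$. The rank of the system is at most its total number of active parts, so its value is at least $s/4$. This is a contradiction.
\end{pf}

\section{Exact Capacity under a Connectivity Condition}\label{s5}
On many networks, a labeling can be converted into a single splitting without any loss. Let $S_v$ be the set of sources from which $v$ is reachable, with $S_{\sigma_i}=\{\sigma_i\}$. Define
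\[
 \lambda=\min\big\{mincut(\{u,v\},\rho):\ (u,v)\in E,\ v\neq\rho,\ |S_u|\geq2,\ |S_v|\geq3\big\},
\]
and put $\lambda=\infty$ if there is no such edge.

\begin{theorem}\label{th4}
Let $\N$ be a network and $f$ the sum over $\F_q$. For every security level $r$, we have $\Cs\geq\min\{\Theta_1,\lambda\}$. In particular, if $\lambda\geq\Theta_1$, then
\[
 \Cs=\Theta=\Theta_1,
\]
and this rate, when positive, is attained by a linear code.
\end{theorem}
\begin{pf}
By Theorem~\ref{th1} and Lemma~\ref{code}, it suffices to assume $R_0<\lambda$ and prove $\Theta_1\leq R_0$. Let $L$ be an optimal labeling, and put $k=k(L)$.

\emph{Step 1: normalization.} Let $\Omega_v=\langle p_i:i\in S_v\rangle$. Along an edge $(u,v)$ we have $\Omega_u\subseteq\Omega_v$, so replacing every $L_v$ by $L_v\cap\Omega_v$ increases neither $c(L)$ nor $c(L^0)$. It does not change $L_\rho$. Next add $L^0_\rho$ to every label, which keeps $L$ optimal by (\ref{quot}). Pass to the quotient $\Omega=\F^s/L^0_\rho$, and keep the notation $p_i$, $Z$, $\Omega_v$, $L_v$ for the images. Now $Z$ is a hyperplane of $\Omega$ containing no $p_i$, and
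\begin{equation}\label{red}
 L_\rho\cap Z=0,\qquad L_v\subseteq\Omega_v\quad\text{for all }v.
\end{equation}
Every labeling in $\Omega$ lifts to one in $\F^s$ with the same costs and the same codimension at $\rho$.

\emph{Step 2: shared edges.} Call an edge $(u,v)$ \emph{shared} if $L^0_u\cap L^0_v\neq0$. We claim that, for any optimal labeling satisfying (\ref{red}), a shared edge has $S_u=S_v$ and $|S_u|=2$.

Choose a line $N\subseteq L^0_u\cap L^0_v$. The set $U=\{x\in V:N\subseteq L_x\}$ contains $u$ and $v$ but not $\rho$, and $k(L+N)=k-1$. By (\ref{quot}),
\[
 |\partial U|=c(L\cap N)\leq z(L)-z(L+N)\leq R_0k-R_0(k-1)<\lambda.
\]
Since $\Omega_u\cap Z\neq0$, we have $|S_u|\geq2$. The definition of $\lambda$ gives $|S_v|\leq2$, and the claim follows from $S_u\subseteq S_v$. In particular, $\Omega_u=\Omega_v$ has dimension two, and each of $L_u,L_v$ is either $\Omega_u$ or the line $\Omega_u\cap Z$.

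\emph{Step 3: an exchange.} Let $Q=\{v:|S_v|=2,\ 0\neq L_v\subseteq Z\}$. This set contains neither a source nor $\rho$. For $v\in Q$ we have $L_v=\Omega_v\cap Z$, so all edges inside $Q$ are shared. Let $a$ be the number of shared edges from $V\setminus Q$ to $Q$, and let $b$ be the number of edges of $\partial Q$ which are not shared.

If $a\leq b$, replace the labels on $Q$ by $0$. In both $c(L)$ and $c(L^0)$, each of the $a$ edges costs one more, each of the $b$ edges costs one less, and no other cost changes.

If $a>b$, replace $L_v$ by $\Omega_v$ for $v\in Q$. This leaves $L^0$ unchanged. In $c(L)$, all edges with head in $Q$ now cost zero, which saves at least $a$. The shared edges of $\partial Q$ still cost zero, and each of the other $b$ costs at most one more.

In either case, the new labeling is optimal, satisfies (\ref{red}), and has $Q=\emptyset$. Call it $L$ again. By Step 2, every shared edge now has $L_u=L_v=\Omega_u\not\subseteq Z$. Put
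\[
 B_L=\{(u,v)\in E:\ L_u\not\subseteq Z,\ L_u\cap L_v\subseteq Z\}.
\]
No edge of $B_L$ is shared, so $L_u\cap L_v=0$ on $B_L$. Moreover, $c(L)=c(L^0)+|B_L|$, and therefore
\begin{equation}\label{zB}
 z(L)=c(L)-\min\{r,|B_L|\}.
\end{equation}

\emph{Step 4: the splitting.} Put $F_{-1}=0$ and $F_0=L_\rho$, which has dimension at most one. Extend this to a flag $F_0\subset F_1\subset\cdots\subset F_k=\Omega$ by adjoining one of the vectors $p_i$ at each step. The sets $I_j=\{i:p_i\in F_j\setminus F_{j-1}\}$, $0\leq j\leq k$, partition $S$, and $I_1,\ldots,I_k$ are nonempty.

For a subspace $K\subseteq\Omega$, let $J(K)$ be the set of those $j$ for which $K$ meets $F_j\setminus F_{j-1}$. Then $J$ is monotone, $|J(K)|=\dim K$, and $J(L_\rho)\subseteq\{0\}$. Define
\[
 C_j=\{(u,v)\in E:\ j\in J(L_u)\setminus J(L_u\cap L_v)\},
\]
so that $\sum_j|C_j|=c(L)$. Consider a path from $I_j$ which avoids $C_j$. By induction along the path, $j\in J(L_u\cap L_v)\subseteq J(L_v)$ for each of its edges $(u,v)$. Hence the path contains no edge of $B_L$, and it does not reach $\rho$ if $j\geq1$. Every edge of $B_L$ lies in some $C_j$, because $L_u\neq0$ and $L_u\cap L_v=0$ there.

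Choose $P\subseteq B_L$ with $|P|=\min\{r,|B_L|\}$. We obtain a splitting with $k$ active parts, whose weight is $z(L)$ by (\ref{zB}). Thus $\Theta_1\leq z(L)/k=R_0$.
\end{pf}

\begin{corollary}\label{cor}
For the sum over any finite field and for every $r$, we have $\Cs=\Theta=\Theta_1$ in each of the following cases:
\begin{enumerate}
 \item every node other than $\rho$ is reachable from at most two sources, as in every network with $s\leq2$;
 \item every path has at most two edges, as in every three-layer network;
 \item $mincut(v,\rho)\geq C_{min}$ for all $v\neq\rho$, as in every multi-edge tree and every network with $C_{min}=1$.
\end{enumerate}
\end{corollary}
\begin{pf}
In the first two cases $\lambda=\infty$. In the third, $\lambda\geq C_{min}\geq\Theta_1$. In a multi-edge tree, all edges leaving a node have the same head. So any set separating $v$ from $\rho$ also separates the sources in $S_v$ from $\rho$, and the third condition holds.
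\end{pf}

\begin{remark}
For two sources, a splitting has at most two active parts, so the capacity is a multiple of $1/2$. It does not depend on the field, because $\Theta_1$ does not. Once we fix the partition, the set $P$, and for each edge of $P$ a set $C_j$ which must contain it, each $C_j$ is found by a minimum cut computation. For fixed $r$, the two-source capacity can therefore be computed in polynomial time.
\end{remark}

\section{Conclusions}\label{s6}
For the sum over a finite field with all source messages protected, we gave an upper bound $\Theta$ which is within a factor $(1+\sqrt{\log_2s})^2$ of the capacity on every acyclic network and at every security level. The bounds (\ref{gby}) and (\ref{xgl}) admit no such guarantee. Under the condition of Theorem~\ref{th4}, and in particular for two sources, the new bound is the capacity.

We have not determined the exact capacity of general networks, and we give no efficient algorithm for $\Theta$ in general. Theorem~\ref{th3} shows that the logarithmic loss is unavoidable for linear codes in characteristic two. We do not know whether nonlinear codes always come within a constant factor of $\Theta$.

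\end{document}
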